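\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bq}{\mathbf{q}}

\title{\bf Exact Limits of Distributed Optimization\\ under Random Quantization with Growing Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed convex optimization when each agent can only broadcast a randomly rounded copy of its current estimate. The number of bits is fixed, and the bin width $\Delta_k$ grows on a prescribed schedule. For logarithmic growth, Vasconcelos, Doan and Mitra obtained the rate $\mathcal{O}(\ln^2k/\sqrt{k})$ for a two-time-scale gradient method. We find the limits of this model over all algorithms. They depend on the quantizer only through $\tau_k=1+\sum_{s<k}4/\Delta_s^2$. Exact convergence is possible if and only if $\tau_k\to\infty$. For $n$ agents with smooth strongly convex costs on $\R^d$, the total squared error of any convergent algorithm is at least $(n-1)d/\tau_k$ in logarithmic time average, almost surely and for almost every problem. We attain this constant on the complete graph, and come within a factor of two on every connected graph, whatever the spectral gap and the condition number. We also determine how much error the estimates must accumulate for each digit of accuracy of a separate output. This exchange rate is exact for every network of servers with attached clients, and within a factor of two in general.
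\end{abstract}

\section{Introduction}

Agents that train a common model over digital links must round what they send. The simplest design lets each agent round its current estimate at random, without bias, on a grid fixed in advance. No scale factors are transmitted, and every message can be read on its own. The rounding noise, however, does not vanish as the agents approach the solution. A basic question is how much this noise must cost.

Most answers concern one algorithm, which uses a slow step size for the gradient and a faster one for consensus \cite{SN}. For strongly convex problems, \cite{DMR} obtained a rate of order $k^{-1/3}$, and \cite{RMHP,RTM} obtained rates approaching $k^{-1/2}$. Vasconcelos, Doan and Mitra \cite{VDM} observed that a fixed number of bits can serve an unbounded domain if the bins grow deterministically. With bins of width proportional to $\ln k$ they derived the rate $\mathcal{O}(\ln^2k/\sqrt k)$, and they remarked that quantization slows the method down. Their analysis leaves open how fast the bins may grow, and how much of the slowdown is unavoidable.

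Related lines of work do not settle these questions. Sufficient conditions for convergence under growing noise appear in \cite{WN}. Central limit theorems for particular recursions with noisy links are given in \cite{RW,LCF}. Quantizers that zoom in on the solution give linear convergence \cite{MSL,MSLee}, but their messages encode corrections on a shrinking scale. The lower bounds in \cite{TL,KA,ASD} count bits or channel uses, and place no condition on what the transmitted signal represents.

Our main contribution is a set of matching bounds over all algorithms, for every sequence of bin widths $\Delta_k\to\infty$. First, exact convergence is possible if and only if $\sum_k\Delta_k^{-2}=\infty$, and the two-time-scale method reaches this threshold. Second, we find the optimal error of the estimates. For the bins of \cite{VDM} it is $(n-1)d\Delta_k^2/(4k)$ on the complete graph, and no connected graph can more than double it. Third, we find the trade-off between the error of the transmitted estimates and the accuracy of the outputs. Here the network enters through packing and domination numbers. To our knowledge, these are the first bounds with sharp constants that hold over all update rules in this model.

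The key observation is that, once the solution is given, an agent's message reveals information only to the extent that its estimate is wrong. Accumulated error is therefore the energy of a communication signal. We combine this with several known ideas. The logarithmic cost criterion comes from Lai and Robbins \cite{LR}. Our lower bound follows the pattern of Rissanen's bound for almost every parameter \cite{Ris}, together with the product structure of communication protocols. The conversion of energy into bits is the classical capacity per unit cost \cite{Ver}. Other borrowed tools are credited where they are used.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-one vector. A bar denotes an average over agents, as in $\bar q_k=\frac1n\sum_iq^i_k$. The letters $K$ and $c$ denote positive deterministic constants that may change from line to line. In almost sure statements, the constants in $\mathcal{O}(\cdot)$ may be random.

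\section{Problem formulation}

There are $n\ge2$ agents, and agent $i$ alone knows $f_i:\R^d\to\R$. They wish to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}f(x),\qquad f=\frac1n\sum_{i=1}^nf_i .
\end{equation}
We write $x^*$ for a minimizer and $f^*=f(x^*)$. We use two classes of problems.

\begin{assumption}\label{as:convex}
Each $f_i$ is convex with subgradients of norm at most $C$, and $f$ has a minimizer.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $f_i$ is twice differentiable, $\mu I\preceq\nabla^2f_i\preceq LI$, and $\nabla^2f_i$ is $M$-Lipschitz. The positive constants $\mu,L,M$ are known.
\end{assumption}

\begin{remark}
Bounded gradients and strong convexity are both assumed in \cite{VDM}. They cannot hold together on all of $\R^d$, so we treat them separately. No bound on $\|x^*\|$ is known to the agents.
\end{remark}

The agents are the vertices of a fixed connected undirected graph $\mathcal G$. The set $\mathcal N_i$ consists of $i$ and its neighbors. The \emph{packing number} $p\ge1$ is the largest number of agents whose sets $\mathcal N_i$ are pairwise disjoint. The \emph{connected domination number} $\gamma\le n-1$ is the smallest size of a connected set of agents that meets every $\mathcal N_i$. Clearly $p\le\gamma$.

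\subsection{Random quantization with increasing bin size}

Fix $b\ge1$ and a deterministic positive sequence $\Delta_k\to\infty$. As in \cite{VDM}, the quantizer $\mathcal Q_k$ has $2^b$ levels, spaced $\Delta_k$ apart and symmetric about zero. A number between two adjacent levels is rounded to one of them without bias. A number outside the range is sent to the nearest level. The rounding is independent across coordinates, agents and times.

Let $h_k=\Delta_k/2$. The rounding variance is at most $h_k^2$. The central bin is $[-h_k,h_k]$, and in it
\begin{equation}\label{eq:central}
\PP\big(\mathcal Q_k(x)=\pm h_k\big)=\tfrac12\big(1\pm x/h_k\big).
\end{equation}

\subsection{Admissible algorithms}

At time $k$, agent $i$ holds an \emph{estimate} $x^i_k$ and broadcasts $q^i_k=\mathcal Q_k(x^i_k)$. It may also hold an \emph{output} $z^i_k$, which is not transmitted. An \emph{algorithm} is any measurable rule that determines $x^i_k$ and $z^i_k$ from $f_i$, the messages $\{q^j_s:j\in\mathcal N_i,\ s<k\}$, and a common random seed. The seed is independent of the problem and of the rounding. The rule may depend on $i$, $\mathcal G$ and $\{\Delta_k\}$, and there is no limit on memory or computation.

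The method of \cite{VDM} is an example. Let $A=[a_{ij}]$ be a doubly stochastic matrix with $a_{ij}=0$ for $j\notin\mathcal N_i$. Let $W=I-\frac1n\mathbf 1\mathbf 1^T$, and suppose that $\sigma_2=\|AW\|<1$.

\begin{algo}[Two-time-scale method]\label{alg:tts}
Start from $x^i_0=0$. With a subgradient $g^i_k$ of $f_i$ at $x^i_k$, set
\[
x^i_{k+1}=(1-\beta_k)x^i_k+\beta_k\sum_{j\in\mathcal N_i}a_{ij}q^j_k-\alpha_kg^i_k .
\]
\end{algo}

\subsection{Preliminary definitions}

Define the weights, the \emph{information time} and the \emph{accumulated error} by
\begin{equation}\label{eq:defs}
w_k=\frac1{h_k^2}=\frac4{\Delta_k^2},\qquad
\tau_k=1+\sum_{s<k}w_s,\qquad
J_k=\sum_{s<k}w_s\sum_{i=1}^n\|x^i_s-x^*\|^2 .
\end{equation}
Throughout the paper,
\begin{equation}\label{eq:steps}
\alpha_k=\frac{w_k}{\tau_{k+1}},\qquad \beta_k=\min\Big\{\frac12,\ \frac{w_k}{\tau_{k+1}^{2/3}}\Big\}.
\end{equation}
Comparison with an integral gives $\sum_kw_k\tau_{k+1}^{-a}<\infty$ for $a>1$. Since $\tau_k=(1-\alpha_k)\tau_{k+1}$ and $\alpha_k\to0$, we have $\sum_{s<k}\alpha_s\sim\ln\tau_k$ when $\tau_k\to\infty$. Thus $J_k/\ln\tau_k$ is asymptotically a logarithmic time average of $\tau_s\sum_i\|x^i_s-x^*\|^2$. A total squared error asymptotic to $c/\tau_k$ gives $J_k\sim c\ln\tau_k$.

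Let $\mathcal B$ be the event that $x^i_k=o(\Delta_k)$ for all $i$. It contains every run on which the estimates converge, or merely stay bounded.

An algorithm may guess the solution of one particular problem, so lower bounds must refer to a family. A \emph{tilted family} consists of the costs
\[
f_i(x)-\theta_i^Tx,\qquad \theta=(\theta_1,\dots,\theta_n)\in\Theta .
\]
Here the $f_i$ are convex with $L$-Lipschitz gradients, $\Theta$ is a product of compact cubes of positive volume, and the minimizer $x^*=x^*(\theta)$ is unique and bounded on $\Theta$. Any costs satisfying Assumption~\ref{as:smooth} give a tilted family, for any cubes. Under Assumption~\ref{as:convex} one can take $f_i(x)=\sqrt{1+\|x\|^2}$ and small cubes around zero.

\section{Main results}

The first result says how fast the bins may grow.

\begin{theorem}\label{thm:threshold}
\begin{enumerate}
\item[(a)] If $\sum_k\Delta_k^{-2}=\infty$ and Assumption~\ref{as:convex} holds, then the estimates of Algorithm~\ref{alg:tts} with the step sizes \eqref{eq:steps} converge almost surely to a common minimizer.
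\item[(b)] If $\sum_k\Delta_k^{-2}<\infty$, then for every algorithm, every tilted family and almost every $\theta$, the probability that all estimates converge to $x^*$ is zero. Nor do they all converge to $x^*$ in mean square.
\end{enumerate}
\end{theorem}

In the remaining theorems we assume that $\sum_k\Delta_k^{-2}=\infty$.

\begin{theorem}\label{thm:lower}
For every algorithm, every tilted family and almost every $\theta$, the following hold almost surely on $\mathcal B$.
\begin{enumerate}
\item[(a)] The estimates satisfy
\[
\liminf_{k\to\infty}\frac{J_k}{\ln\tau_k}\ge(n-1)d .
\]
\item[(b)] Let $\psi$ be a fixed nondecreasing function with $\psi(\tau)\to\infty$. If $\|z^i_k-x^*\|^2=\mathcal O(e^{-\psi(\tau_k)})$ for all $i$, then
\[
\liminf_{k\to\infty}\frac{J_k+pd\ln\tau_k}{\psi(\tau_k)}\ge(n-1+p)d .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:complete}
Let Assumption~\ref{as:smooth} hold and let $\mathcal G$ be complete. Algorithm~\ref{alg:complete} below satisfies, almost surely, $x^i_k\to x^*$ for all $i$ and
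\[
\limsup_{k\to\infty}\frac{J_k}{\ln\tau_k}\le(n-1)d .
\]
\end{theorem}

\begin{theorem}\label{thm:general}
Let Assumption~\ref{as:smooth} hold and let $\mathcal G$ be any connected graph. Let $\psi$ be increasing, concave and continuously differentiable on $[1,\infty)$, with $\psi(\tau)\ge\ln\tau$ and $\psi'(\tau)\to0$. Algorithm~\ref{alg:tree} below satisfies, almost surely and for all $i$,
\[
x^i_k\to x^*,\qquad \|z^i_k-x^*\|^2=\mathcal O\big(e^{-\psi(\tau_k)}\big),\qquad
\limsup_{k\to\infty}\frac{J_k}{\psi(\tau_k)}\le(n-1+\gamma)d .
\]
Moreover, $\|x^i_k-x^*\|^2$ is $\mathcal O((\ln\ln\tau_k)^2/\tau_k)$ for $\psi(\tau)=\ln\tau$, and $\mathcal O(\tau_k^{-1/2})$ for $\psi(\tau)=\sqrt\tau$.
\end{theorem}

\begin{remark}[The optimal rate]
By Theorems~\ref{thm:lower}(a) and~\ref{thm:complete}, the optimal limit of $J_k/\ln\tau_k$ on the complete graph is exactly $(n-1)d$. Theorem~\ref{thm:general} with $\psi=\ln$ shows that another graph increases it by a factor of at most $1+\gamma/(n-1)\le2$. For minimum degree $D\ge2$ this factor is $1+\mathcal O(\ln D/D)$, because $\gamma=\mathcal O(n\ln D/D)$ \cite{CWY}. In contrast with the bound of \cite{VDM}, the leading term involves neither the spectral gap nor $\mu$ and $L$.
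\end{remark}

\begin{remark}[The price of accuracy]
Suppose that $\psi(\tau)/\ln\tau\to\infty$. Then each unit of $\ln(1/\|z^i_k-x^*\|^2)$ costs between $(n-1+p)d$ and $(n-1+\gamma)d$ units of accumulated error. These numbers agree if some agent is adjacent to all others. They also agree for any connected graph of servers to each of which at least one client is attached as a leaf. In that case $p$ and $\gamma$ both equal the number of servers. Finally, convergent estimates have $J_k=o(\tau_k)$, so their outputs cannot converge like $e^{-c\tau_k}$. This is why Theorem~\ref{thm:general} requires $\psi'\to0$.
\end{remark}

\begin{remark}[Scope]
Our rates are pathwise and asymptotic, whereas \cite{VDM} bounds an expectation at finite times. Our lower-order terms do depend on the graph and on the costs. Algorithms~\ref{alg:complete} and~\ref{alg:tree} use local Hessians and the common seed. Theorem~\ref{thm:lower} makes no claim about runs on which the estimates are of order $\Delta_k$ infinitely often.
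\end{remark}

\section{Analysis}

We prove three lemmas. The first shows that accuracy requires accumulated error. The other two turn accumulated error into messages, and messages into accuracy.

\begin{lemma}\label{lem:lower}
Fix a tilted family and $\eta\in(0,\frac12]$. Fix $k_0$ such that $\eta h_s\ge1+\sup_\Theta\|x^*\|$ for all $s\ge k_0$. Let $\mathcal B_{\eta,k_0}$ be the event that $\|x^i_s\|_\infty\le\eta h_s$ for all $i$ and all $s\ge k_0$. Draw $\theta$ uniformly from $\Theta$.

There is a constant $K$ such that, for every algorithm, $k\ge1$, $\varepsilon>0$ and $\delta\in(0,\frac12]$, the following holds with probability at least $1-K\delta$. If $\mathcal B_{\eta,k_0}$ occurs and $\max_i\|z^i_k-x^*\|\le\varepsilon$, then
\begin{equation}\label{eq:key}
(1+9\eta)J_k\ \ge\ (n-1+p)d\ln\frac1{\varepsilon^2}-pd\ln\tau_k-K\ln\frac1\delta .
\end{equation}
\end{lemma}

\begin{proof}
We condition on the seed. Write $\tau=\tau_k$ and $z^i=z^i_k$, and let $\bq$ be the list of all messages sent before time $k$. Integrals and densities in $\theta$ refer to the uniform probability measure. Call the outcome \emph{accurate} if $\max_i\|z^i-x^*\|\le\varepsilon$.

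\emph{Step 1: accuracy reveals every $\theta_i$.} The probability of $\bq$ given $\theta$ factors as
\[
P_\theta(\bq)=\prod_{i=1}^n\ell_i(\theta_i,\bq),
\]
where $\ell_i$ is the product over $s<k$ of the probabilities that $x^i_s$ is rounded to $q^i_s$. The factor $\ell_i$ depends on $\bq$ only through the messages of $\mathcal N_i$. Let
\[
\nu_i(\theta_i\mid\bq)=\frac{\ell_i(\theta_i,\bq)}{\int\ell_i(\theta_i',\bq)\,d\theta_i'},
\]
with $\nu_i=1$ if the denominator vanishes. Given $\bq$, the $\theta_i$ are independent with densities $\nu_i$.

Optimality gives $\sum_i\theta_i=\sum_i\nabla f_i(x^*)$. Hence, for any point $z$ and any values of the other tilts,
\begin{equation}\label{eq:ball}
\{\theta_i:\|x^*(\theta)-z\|\le\varepsilon\}\ \text{ lies in a ball of radius }nL\varepsilon .
\end{equation}
Apply this with $z=z^j$ for some $j\ne i$, conditionally on $\bq$ and the other tilts. The probability that the outcome is accurate and $\nu_i(\theta_i\mid\bq)<\delta\varepsilon^{-d}$ is then at most $K\delta$. So, outside an event of probability $K\delta$, accuracy implies
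\begin{equation}\label{eq:posterior}
\prod_i\nu_i(\theta_i\mid\bq)\ge(\delta\varepsilon^{-d})^n .
\end{equation}

\emph{Step 2: reference laws.} Let $x(\theta)$ and $y(\theta)$ be the points nearest to $x^*(\theta)$ in the cubic lattices of mesh $\varepsilon/\sqrt d$ and $1/\sqrt{\tau d}$, respectively. The map $y(\cdot)$ takes at most $K\tau^{d/2}$ values. For each such value $y$, let $\pi^y$ be the law under which all messages are independent, uniform on the alphabet for $s<k_0$, and distributed as $\mathcal Q_s(y)$ for $s\ge k_0$. Let $\mathbf R^y$ be the law of $(\bq,\theta)$ with density $\pi^y(\bq)\prod_i\nu_i(\theta_i\mid\bq)$.

Choose a set $\mathcal P$ of $p$ agents with disjoint sets $\mathcal N_j$. Both $\nu_j$ and $z^j$ use only $\theta_j$ and the messages of $\mathcal N_j$. Therefore the outputs $z^j$, $j\in\mathcal P$, are independent under $\mathbf R^y$. For $x$ in the first lattice put
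\[
g_j(x,y)=\mathbf R^y\big(\|z^j-x\|\le2\varepsilon\big),\qquad\text{so that}\qquad \sum_xg_j(x,y)\le K .
\]
By \eqref{eq:ball}, $\PP(x(\theta)=x)\le K\varepsilon^d$ for each $x$. Summing over $x$ and $y$ gives $\E\, g_j(x(\theta),y(\theta))\le K\varepsilon^d\tau^{d/2}$. Call $(x,y)$ \emph{light} if $g_j(x,y)\le\varepsilon^d\tau^{d/2}/\delta$ for all $j\in\mathcal P$. By Markov's inequality, $(x(\theta),y(\theta))$ is light with probability at least $1-K\delta$.

\emph{Step 3: the likelihood ratio is large.} Set
\[
\Lambda=\delta^{n+p}\,\varepsilon^{-(n-1+p)d}\,\tau^{-pd/2}.
\]
Let $\mathcal A$ be the event that the outcome is accurate, \eqref{eq:posterior} holds, $(x(\theta),y(\theta))$ is light, and $P_\theta(\bq)\le\Lambda\pi^{y(\theta)}(\bq)$. Then
\begin{align*}
\PP(\mathcal A)
&\overset{(a)}{\le}\Lambda\Big(\frac{\varepsilon^d}\delta\Big)^n\int\sum_{\bq}1_{\mathcal A}\,\pi^{y(\theta)}(\bq)\prod_i\nu_i(\theta_i\mid\bq)\,d\theta\\
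&\overset{(b)}{\le}\Lambda\Big(\frac{\varepsilon^d}\delta\Big)^n\sum_{(x,y)\text{ light}}\ \prod_{j\in\mathcal P}g_j(x,y)\\
&\overset{(c)}{\le}K\Lambda\Big(\frac{\varepsilon^d}\delta\Big)^n\Big(\frac{\varepsilon^d\tau^{d/2}}\delta\Big)^{p-1}\tau^{d/2}=K\delta .
\end{align*}
Here $(a)$ uses the bound on $P_\theta$ and \eqref{eq:posterior}. In $(b)$ we split according to $(x(\theta),y(\theta))$ and use accuracy and independence. In $(c)$ we bound $p-1$ factors by lightness and sum the last factor over $x$ and $y$. Thus, outside an event of probability $K\delta$, accuracy implies
\begin{equation}\label{eq:LRlower}
P_\theta(\bq)>\Lambda\,\pi^{y(\theta)}(\bq).
\end{equation}

\emph{Step 4: the likelihood ratio is paid for by error.} Fix $\theta$ and $y=y(\theta)$. The times before $k_0$ contribute at most a constant to $\ln(P_\theta/\pi^y)$. Consider one coordinate of one agent at a time $s\ge k_0$. Let $u$ and $v$ be that coordinate of $x^i_s/h_s$ and $y/h_s$, and suppose that $|u|\le\eta$. Also $|v|\le\eta$ by the choice of $k_0$. By \eqref{eq:central}, the contribution is
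\[
Z=\ln\frac{1+\sigma u}{1+\sigma v},
\]
where the sign $\sigma$ has conditional mean $u$. We have $|Z|\le2|u-v|$. As a function of $u$, the conditional mean of $Z$ vanishes at $v$ together with its derivative, and its second derivative is $1/(1-u^2)\le1+\eta$. This mean is therefore at most $(1+\eta)(u-v)^2/2$.

Sum over all terms with $|u|\le\eta$, a condition determined by the past. Proposition~\ref{prop:tools}(i) with parameter $\eta$ gives, with probability at least $1-\delta$,
\[
2\sum Z\le(1+5\eta)\sum(u-v)^2+\frac2\eta\ln\frac1\delta .
\]
On $\mathcal B_{\eta,k_0}$ no term is omitted. Since $\|y-x^*\|^2\le1/\tau$,
\[
\sum(u-v)^2\le\sum_{s<k}w_s\sum_i\|x^i_s-y\|^2\le(1+\eta)J_k+(1+1/\eta)n .
\]
Hence $2\ln(P_\theta/\pi^y)\le(1+9\eta)J_k+K\ln(1/\delta)$. Together with \eqref{eq:LRlower}, this proves \eqref{eq:key}.
\end{proof}

Conversely, an agent can send a symbol by perturbing its estimate slightly. A \emph{slot} is a finite interval $\mathcal T$ of times, and its weight is $T=\sum_{t\in\mathcal T}w_t$. The seed provides fresh independent uniform signs $\sigma_t(u)$ for $t\in\mathcal T$ and $u\in\{1,\dots,N\}$. To send $u$, the agent sets the first coordinate of its estimate to $y_t+a\sigma_t(u)$, where $u$ and the $y_t$ are determined before the slot. Let $q_t$ be the rounded values of this coordinate. The sender and its neighbors all decode the first maximizer of
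\[
Z(u')=T^{-1/2}\sum_{t\in\mathcal T}w_t\sigma_t(u')q_t .
\]
The receivers do not need to know $y_t$. The sender knows whether decoding has failed.

\begin{lemma}\label{lem:signal}
Let $m\ge2$. Suppose that $|y_t|+a\le h_t$ for $t\in\mathcal T$, and that
\begin{equation}\label{eq:energy}
a^2T=\big(\sqrt{2\ln N}+4\sqrt{\ln m}\big)^2 .
\end{equation}
Given the past, decoding fails with probability at most $2/m^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:central}, each term $w_t\sigma_t(u')q_t$ equals $\pm\sqrt{w_t}$. For each $u'$ these terms are independent. Their means are $w_ta$ if $u'=u$, and zero otherwise. Hoeffding's inequality shows that $Z(u')$ deviates from its mean by at least $x$, in a given direction, with probability at most $e^{-x^2/2}$. Take the threshold $\sqrt{2\ln N}+2\sqrt{\ln m}$. The statistic $Z(u)$ has mean $a\sqrt T$, so it fails to exceed the threshold with probability at most $m^{-2}$. Each other statistic reaches it with probability at most $m^{-2}/N$.
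\end{proof}

The last lemma is a rounded gradient or Newton step on a rooted spanning tree. Modular encoding and quantized preconditioners have been used before, for example in \cite{LD} and \cite{ADA}. In a \emph{sweep}, each non-root agent sends one symbol to its parent, after which one symbol is relayed from the root to everyone.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{as:smooth} hold and let $0<\rho\le\mu/L$. Suppose that all agents know $y$ and $r>0$ with $\|y-x^*\|\le r$. One sweep with alphabets of size at most $(K/\rho)^d$ gives them a common point $y^+$ with either of the following guarantees, where $K$ depends only on $n,d,\mu,L$.
\begin{enumerate}
\item[(i)] Gradient step: $\|y^+-x^*\|\le(1-\frac\mu{2L})r$.
\item[(ii)] Newton step: $\|y^+-x^*\|\le\rho r$, provided the root holds a symmetric $H$ such that $\|H-\nabla^2f(x)\|\le\mu\rho/4$ whenever $\|x-x^*\|\le r$.
\end{enumerate}
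If $r\le\mu\rho/(16M)$, the root can obtain such an $H$ in the same sweep, by enlarging the upward alphabets by a factor $(K/\rho)^{d^2}$.
\end{lemma}

\begin{proof}
In case (i) set $H=LI$. In both cases $\|H^{-1}\|\le2/\mu$. Let $\kappa=\mu\rho r/(4\sqrt d)$. Agent $i$ rounds $\nabla f_i(y)/\kappa$ to the nearest integer vector. Since $\|\nabla f(y)\|\le Lr$, the entries of the sum of these vectors are at most $nLr/\kappa+n/2\le K/\rho$ in absolute value. The agents pass partial sums up the tree modulo an integer just above twice this bound. The root recovers the sum exactly, and so obtains $g$ with $\|g-\nabla f(y)\|\le\mu\rho r/8$.

The vector $H^{-1}g$ has norm at most $Kr$. The root rounds it to the lattice of mesh $\rho r/(2\sqrt d)$ and sends it down. Every agent subtracts it from $y$. The result is within $\rho r/2$ of $y-H^{-1}\nabla f(y)$.

Write $\nabla f(y)=H'(y-x^*)$, where $H'$ is the average Hessian on the segment from $x^*$ to $y$. Then $\|I-H^{-1}H'\|$ is at most $1-\mu/L$ in case (i), and at most $\rho/2$ in case (ii). Both guarantees follow.

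For the last claim, each agent rounds the entries of $\nabla^2f_i(y)$ to multiples of $\mu\rho/(4d)$, and these are summed up the tree. Their average is within $\mu\rho/8$ of $\nabla^2f(y)$, which is within $2Mr\le\mu\rho/8$ of $\nabla^2f(x)$.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:lower}}

Draw $\theta$ uniformly. By Fubini's theorem it suffices to prove the claims almost surely under the joint law. For each $\eta$, the event $\mathcal B$ is contained in $\bigcup_{k_0}\mathcal B_{\eta,k_0}$. We therefore work on one such event, and let $\eta\to0$ along a sequence at the end. We apply Lemma~\ref{lem:lower} along deterministic sequences $(k_m,\varepsilon_m)$ with $\delta=m^{-2}$. By the Borel--Cantelli lemma, its implication holds for all large $m$.

(a) Replace the outputs by $z^i_k=\sum_{s<k}w_sx^i_s/(\tau_k-1)$. Jensen's inequality gives $\|z^i_k-x^*\|^2\le J_k/(\tau_k-1)$. Let $k_m$ be the first time with $\tau_k\ge e^m$, so that $\tau_{k_m}\le2e^m$ for large $m$. Let $\varepsilon_m^2=2nd\,me^{-m}$. Either $J_{k_m}>nd\,m$, or all outputs at time $k_m$ are within $\varepsilon_m$ of $x^*$ and \eqref{eq:key} applies. In both cases
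\[
(1+9\eta)J_{k_m}\ge(n-1)d\,m-\mathcal O(\ln m).
\]
For $k_m\le k<k_{m+1}$ we have $J_k\ge J_{k_m}$ and $\ln\tau_k<m+1$. This proves (a).

(b) Let $k_m$ be the first time with $\psi(\tau_k)\ge m$, and let $\varepsilon_m^2=me^{-m}$. The hypothesis places all outputs at time $k_m$ within $\varepsilon_m$ of $x^*$ for large $m$. By \eqref{eq:key},
\[
(1+9\eta)\big(J_{k_m}+pd\ln\tau_{k_m}\big)\ge(n-1+p)d\,m-\mathcal O(\ln m).
\]
Both $J_k$ and $\tau_k$ are nondecreasing, and $\psi(\tau_k)<m+1$ for $k<k_{m+1}$. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

Part (a) adapts the usual supermartingale argument for two step sizes \cite{SN} to the information time and to a saturating quantizer. It is proved in Appendix~\ref{app:tts}.

For (b), draw $\theta$ uniformly and take $z^i_k=x^i_k$. Fix $\eta=\frac12$, a large $k_0$, a number $R$, and $\delta$. The sequence $\tau_k$ is bounded. For small enough $\varepsilon$, inequality \eqref{eq:key} is therefore incompatible with $J_k\le R$, and
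\begin{equation}\label{eq:never}
\PP\Big(\mathcal B_{\eta,k_0},\ J_\infty\le R,\ \max_i\|x^i_k-x^*\|\le\varepsilon\Big)\le K\delta\qquad\text{for all }k .
\end{equation}
Let $\mathcal C$ be the event that all estimates converge to $x^*$, or that $\theta$ is a parameter for which they do so in mean square. Since $\sum_kw_k<\infty$, we have $J_\infty<\infty$ almost surely on $\mathcal C$. This forces $w_k\|x^i_k-x^*\|^2\to0$, and hence $\mathcal B$. Also $\PP(\mathcal C,\ \max_i\|x^i_k-x^*\|>\varepsilon)\to0$. In \eqref{eq:never}, let $k\to\infty$, then $\delta\to0$, and finally $k_0,R\to\infty$. We obtain $\PP(\mathcal C)=0$, and Fubini's theorem gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:complete}}

The algorithm keeps the average estimate much closer to $x^*$ than the individual estimates are. To first order, the error then lies in the $(n-1)d$ disagreement directions. It combines average-preserving quantized consensus \cite{FCFZ}, estimation of the slope by vanishing perturbations \cite{Ven}, and expanding truncations \cite{Chen}.

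\begin{algo}[Complete graph]\label{alg:complete}
All agents maintain the same vectors $y_k,\lambda^1_k,\dots,\lambda^n_k$, initially zero. The seed provides independent uniform vectors $\sigma_k\in\{\pm1\}^d$. Let $a_k>0$ be given by $a_k^{-2}=\tau_{k+1}\sqrt{1+\ln\tau_{k+1}}$. At time $k$:
\begin{enumerate}
\item If $\|(y_k,\lambda^1_k,\dots,\lambda^n_k)\|>\sqrt{h_k}$, reset these vectors to zero.
\item Let $H^i_k$ be the Frobenius projection of
\[
\sum_{s<k}w_sa_s\,q^i_s\sigma_s^T\Big/\sum_{s<k}w_sa_s^2
\]
onto the symmetric matrices with spectrum in $[\mu,L]$, with $H^i_0=LI$. Let $H_k=\frac1n\sum_iH^i_k$.
\item Agent $i$ sets $v^i_k=\nabla f_i(y_k)-\lambda^i_k$ and uses the estimate
\[
x^i_k=y_k-H_k^{-1}v^i_k+a_k\nabla^2f_i(y_k)\sigma_k .
\]
\item After the broadcast, set
\[
y_{k+1}=y_k+\alpha_k(\bar q_k-y_k),\qquad
\lambda^i_{k+1}=\lambda^i_k+\alpha_kH^i_k(\bar q_k-y_k)-\alpha_kH_k(q^i_k-y_k).
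\]
\end{enumerate}
\end{algo}

The update preserves $\sum_i\lambda^i_k=0$, so $\bar v_k=\nabla f(y_k)$. We also have
\begin{equation}\label{eq:probe}
\sum_{s<k}w_sa_s^2\sim2\sqrt{\ln\tau_k}.
\end{equation}
Let $\mathcal F_k$ be generated by the messages and signs before time $k$, and let $\E_k$ denote conditional expectation given $\mathcal F_k$. By the reset rule, $\|x^i_k\|\le K\sqrt{h_k}\le h_k$ from some deterministic time on. We consider only such times. By \eqref{eq:central},
\begin{equation}\label{eq:xi}
q^i_k-y_k=-H_k^{-1}v^i_k+\xi^i_k,
\end{equation}
where the stacked vector $\xi_k\in\R^{nd}$ satisfies
\[
\E_k\xi_k=0,\qquad \|\xi_k\|\le Kh_k,\qquad \big\|\E_k[\xi_k\xi_k^T]-h_k^2I\big\|\le Kh_k .
\]
Before a possible reset, $y_k$ and $v^i_k$ change by at most $K\alpha_kh_k$, and $\alpha_k^2h_k^2=\alpha_k/\tau_{k+1}$. Taylor's formula gives
\begin{equation}\label{eq:v}
v^i_{k+1}=v^i_k+\alpha_kH_k(q^i_k-y_k)+\alpha_k\big(\nabla^2f_i(y_k)-H^i_k\big)(\bar q_k-y_k)+e^i_k,
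\qquad \|e^i_k\|\le\frac{K\alpha_k}{\tau_{k+1}} .
\end{equation}

\begin{lemma}\label{lem:stable}
Almost surely there are finitely many resets, $y_k\to x^*$, $v^i_k\to0$, and $H^i_k\to\nabla^2f_i(x^*)$.
\end{lemma}

\begin{proof}
Equations \eqref{eq:xi} and \eqref{eq:v}, smoothness, and Young's inequality give, before a possible reset,
\begin{align*}
\E_kf(y_{k+1})&\le f(y_k)-\frac{\alpha_k}L\|\nabla f(y_k)\|^2+\frac{K\alpha_k}{\tau_{k+1}},\\
\E_k\|v^i_{k+1}\|^2&\le(1-\alpha_k)\|v^i_k\|^2+K\alpha_k\|\nabla f(y_k)\|^2+\frac{K\alpha_k}{\tau_{k+1}} .
\end{align*}
Take the Lyapunov function $V_k=K_0(f(y_k)-f^*)+\sum_i\|v^i_k\|^2$ with $K_0$ large. Since $\|\nabla f\|^2\ge2\mu(f-f^*)$,
\begin{equation}\label{eq:lyap}
\E_kV_{k+1}\le(1-c\alpha_k)V_k+K\alpha_k/\tau_{k+1}.
\end{equation}
The last term is summable. Adding its tail sum to $V_k$ gives a nonnegative supermartingale between resets.

Just after a reset, $V_k$ equals a fixed constant. A later reset at time $s$ requires $V_s\ge ch_s-K$. By the maximal inequality, a sufficiently late reset is followed by another with conditional probability at most $\frac12$. Hence there are finitely many resets. For each $k'$, apply Proposition~\ref{prop:tools}(ii) to $V_k$ times the indicator that no reset occurs in $(k',k]$. Since $\sum_k\alpha_k=\infty$, we obtain $V_k\to0$.

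Finally, $w_ka_kq^i_k\sigma_k^T$ has conditional mean $w_ka_k^2\nabla^2f_i(y_k)$, and its entries have conditional variance at most $w_ka_k^2$. Proposition~\ref{prop:tools}(iii) and \eqref{eq:probe} give $H^i_k\to\nabla^2f_i(x^*)$.
\end{proof}

In particular $x^i_k\to x^*$. It remains to prove a quadratic strong law, of the kind found in \cite{LR,Pel}. Stack the vectors $u^i_k=\nabla^2f(x^*)^{-1}v^i_k$ into $u_k$. By \eqref{eq:xi}, \eqref{eq:v} and Lemma~\ref{lem:stable}, after the last reset
\[
u_{k+1}=\hat u_k+\alpha_k\zeta_k+\mathcal O(\alpha_k/\tau_{k+1}),\qquad
\hat u_k=(1-\alpha_k)u_k+\alpha_kD_ku_k,\qquad \zeta_k=(I+D_k')\xi_k .
\]
The matrices $D_k,D_k'$ are $\mathcal F_k$-measurable and bounded, and they tend to zero.

Let $\Pi$ be an orthogonal projection of $\R^{nd}$, and expand $\tau_{k+1}\|\Pi u_{k+1}\|^2$. Since $\tau_{k+1}\alpha_k=w_k$ and $\tau_{k+1}(1-\alpha_k)^2=\tau_k-(1-\alpha_k)w_k$,
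\begin{align*}
\tau_{k+1}\|\Pi u_{k+1}\|^2={}&\tau_k\|\Pi u_k\|^2-w_k\|\Pi u_k\|^2+o\big(w_k\|u_k\|^2\big)\\
&+2w_k\langle\Pi\hat u_k,\zeta_k\rangle+\alpha_kw_k\|\Pi\zeta_k\|^2+o(\alpha_k).
\end{align*}
The final $o(\alpha_k)$ collects the terms containing the Taylor remainder, using $u_k\to0$ and $\alpha_kh_k\to0$. The inner product term is a martingale difference with conditional variance at most $Kw_k\|u_k\|^2$. The term after it is at most $K\alpha_k$, and has conditional mean $(\operatorname{rank}\Pi+o(1))\alpha_k$.

Put $S_k=\sum_{s<k}w_s\|u_s\|^2$. Summing, and using Proposition~\ref{prop:tools}(iii) and $\sum_k\alpha_k^2<\infty$, we get
\begin{equation}\label{eq:qsl}
\sum_{s<k}w_s\|\Pi u_s\|^2\le(\operatorname{rank}\Pi+o(1))\ln\tau_k+o(S_k).
\end{equation}
The choice $\Pi=I$ gives $S_k=\mathcal O(\ln\tau_k)$.

Since $\bar v_k=\nabla f(y_k)$, we have $y_k-x^*=\bar u_k+o(\|u_k\|)$. Therefore
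\[
x^i_k-x^*=\bar u_k-u^i_k+o(\|u_k\|)+\mathcal O(a_k).
\]
Now take $\Pi=W\otimes I_d$, which has rank $(n-1)d$. Minkowski's inequality, \eqref{eq:probe} and \eqref{eq:qsl} give $J_k\le((n-1)d+o(1))\ln\tau_k$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Take a rooted spanning tree of a minimum connected dominating set, and attach the other agents as leaves. A sweep then needs $S=n-1+\gamma$ slots. There is one for each non-root agent, children first, followed by one for each dominating agent, parents first.

Fix an integer $j_0\ge2$ with $e^{-j_0^2}\le\mu/L$. The algorithm runs in stages $m\ge m_0=2^{j_0}$. Stage $m$ belongs to \emph{epoch} $j=j(m)=\lfloor\log_2m\rfloor$ and uses $\rho=e^{-j^2}$. Define $\Phi_m$ and $t_m$ by
\begin{equation}\label{eq:schedule}
\Phi_m=\sum_{l=m_0}^{m-1}j(l)^2,\qquad t_{m_0}=1,\qquad \psi(t_{m+1})=\psi(1)+1+2\Phi_m .
\end{equation}
Stage $m$ consists of the times with $\tau_k\in[t_m,t_{m+1})$. Dividing this interval into $S$ equal parts defines its slots.

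\begin{algo}[General graph]\label{alg:tree}
Each agent holds a copy of $(y,r)$, initially $(0,j_0)$, and updates it at the end of each stage.
\begin{enumerate}
\item \emph{Estimates.} The output is $y$. The estimate is $y$ clipped to $[-h_k/2,h_k/2]^d$. In its own slots the agent adds the signal of Lemma~\ref{lem:signal}, with amplitude given by \eqref{eq:energy}. The alphabet is that of Lemma~\ref{lem:step}, enlarged for Hessians in the first stage of each epoch, plus one symbol $\star$.
\item \emph{Steps.} Each stage performs one sweep of Lemma~\ref{lem:step} and multiplies $r$ by the factor guaranteed there. If $r\le\mu\rho/(16M)$ at the start of an epoch, the root acquires $H$ and the epoch uses Newton steps. Otherwise it uses gradient steps.
\item \emph{Flags.} An agent raises a flag when one of its symbols is decoded wrongly. It also raises a flag, at the start and after each restart, if $\|\nabla f_i(0)\|>\mu r$.
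\item \emph{Restarts.} In its upward slot, an agent that has a flag or has just received $\star$ from a child lowers its flag and sends $\star$. The root does the same in its downward slot, and $\star$ is relayed down. Every agent that sends or receives a downward $\star$ sets $(y,r)=(0,j)$ and uses gradient steps for the rest of the epoch.
\end{enumerate}
If an instruction is undefined, because a slot is empty or the data are inconsistent, a fixed default is used.
\end{algo}

\emph{Amplitudes.} In an ordinary stage $\ln N=dj^2+\mathcal O(1)$ and $\ln m=\mathcal O(j)$. Hence each slot has
\begin{equation}\label{eq:slot}
a^2T=(2+o(1))\,dj^2 .
\end{equation}
In the first stage of an epoch, $a^2T=\mathcal O(j^2)$. Concavity and \eqref{eq:schedule} give
\[
t_{m+1}-t_m\ge2j(m-1)^2/\psi'(t_m)\to\infty .
\]
The $w_k$ are bounded, so $T\sim(t_{m+1}-t_m)/S$. Therefore
\begin{equation}\label{eq:amp}
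a^2=\mathcal O\Big(\frac{j^2}{t_{m+1}-t_m}\Big)=\mathcal O(\psi'(t_m))\to0 .
\end{equation}
Lemma~\ref{lem:signal} thus applies in all large stages, whatever the states of the agents. By the Borel--Cantelli lemma, there are almost surely finitely many decoding errors.

\emph{Recovery.} The last decoding error, if there is one, raises a flag. The next stage is free of errors, so it restarts all agents together. After a common start or restart, either the test in item 3 causes another restart, or $\|x^*\|\le\|\nabla f(0)\|/\mu\le r$. All agents pass the test once $j$ is large. Hence the restarts end. From then on all copies of $(y,r)$ agree, and Lemma~\ref{lem:step} preserves $\|y-x^*\|\le r$. The matrix $H$ remains valid throughout its epoch because $r$ decreases.

A full epoch of gradient steps multiplies $r$ by $(1-\frac\mu{2L})^{2^j}$, so the test for Newton steps is eventually passed. A Newton epoch multiplies $r$ by $e^{-2^jj^2}\le e^{-(2j+1)}$, so the test is passed in all later epochs. It follows that $r=\mathcal O(e^{-\Phi_m})$ in stage $m$. By \eqref{eq:schedule}, for $k$ in this stage,
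\begin{equation}\label{eq:output}
\|z^i_k-x^*\|^2=\mathcal O\big(e^{-\psi(t_{m+1})}\big)=\mathcal O\big(e^{-\psi(\tau_k)}\big).
\end{equation}
The clipping is eventually inactive, and \eqref{eq:amp} gives $x^i_k\to x^*$.

\emph{Accumulated error.} Write $x^i_k-x^*$ as the signal plus the error of the clipped $y$. By \eqref{eq:slot}, the signals up to the end of stage $m$ have weighted sum of squares
\[
(2+o(1))\,Sd\,\Phi_{m+1}+\mathcal O(j^3).
\]
By \eqref{eq:output} and $\psi\ge\ln$, the other part has squared norm $\mathcal O(1/t_{m+1})$. It contributes $\mathcal O(1)$ per stage, hence $\mathcal O(m)=o(\Phi_m)$ in total. For $k$ in stage $m$ we have $\psi(\tau_k)\ge2\Phi_{m-1}$, and $\Phi_{m+1}/\Phi_{m-1}\to1$. Minkowski's inequality now gives $J_k\le(Sd+o(1))\psi(\tau_k)$.

\emph{Pointwise rates.} If $\psi=\ln$, then $t_{m+1}\ge2t_m$ and $j=\mathcal O(\ln\ln\tau_k)$. The first bound in \eqref{eq:amp} gives $a^2=\mathcal O((\ln\ln\tau_k)^2/\tau_k)$. If $\psi(\tau)=\sqrt\tau$, then $t_{m+1}/t_m\to1$, and the second bound gives $a^2=\mathcal O(\tau_k^{-1/2})$. Combining these with \eqref{eq:output} completes the proof. \qed

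\section{A worked example}

Consider the bins of \cite{VDM}. In each coordinate they satisfy $\Delta_k\sim\kappa\ln k$, with $\kappa$ proportional to $1/(2^b-1)$. Then $\tau_k\sim4k/(\kappa\ln k)^2$. On the complete graph, the optimal total squared error, in logarithmic time average, is
\[
\frac{(n-1)d\,\kappa^2}{4}\cdot\frac{\ln^2k}{k}.
\]
On any other connected graph it is at most twice as large. Thus the $\sqrt k$ in the earlier rate can be replaced by $k$, and the factor $\ln^2k$ that remains is forced by the quantizer.

Now let $\psi(\tau)=\sqrt\tau$, with the same bins. The estimates of Algorithm~\ref{alg:tree} have squared error $\mathcal O(\ln k/\sqrt k)$. Its outputs have squared error at most
\[
\exp\Big(-(2+o(1))\frac{\sqrt k}{\kappa\ln k}\Big).
\]
Estimates of this quality have $J_k=\mathcal O(\sqrt{\tau_k})$. By Theorem~\ref{thm:lower}(b), the order of the exponent cannot be improved.

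For $\Delta_k\sim k^\nu$ with $0<\nu<\frac12$, the optimal squared error of the estimates is of order $k^{2\nu-1}$. For $\Delta_k\sim\sqrt k$ it is of order $1/\ln k$. For $\Delta_k\sim\sqrt k\ln k$, every algorithm fails on almost every problem of a tilted family.

\section{Conclusions}

When agents exchange randomly rounded estimates on growing bins, the sum $\sum_k\Delta_k^{-2}$ decides whether they can converge and how fast. The optimal constant is $(n-1)d$ on the complete graph, and no topology can more than double it. The exchange rate between accumulated error and output accuracy is exact whenever the packing and connected domination numbers coincide. The exact constants on the remaining graphs, and sharp finite-time bounds, are left open.

\appendix

\section{Useful inequalities}

The following facts are standard; see \cite{RS,Duf}. The first follows from Hoeffding's lemma and Markov's inequality.

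\begin{proposition}\label{prop:tools}
\begin{enumerate}
\item[(i)] Let $Z_1,\dots,Z_m$ be adapted with $|Z_t|\le b_t$, where $b_t$ is predictable, and let $\eta>0$. With probability at least $1-\delta$,
\[
\sum_t(Z_t-\E_{t-1}Z_t)\le\frac\eta2\sum_tb_t^2+\frac1\eta\ln\frac1\delta .
\]
\item[(ii)] Let $V_k,B_k\ge0$ be adapted, and let $e_k\ge0$ be summable. If $\E_kV_{k+1}\le(1+e_k)V_k-B_k+e_k$, then almost surely $V_k$ converges and $\sum_kB_k<\infty$.
\item[(iii)] A square-integrable martingale converges almost surely on the event that its predictable variation is bounded. On the complement, its ratio to that variation tends to zero almost surely.
\end{enumerate}
\end{proposition}

\section{Proof of Theorem~\ref{thm:threshold}(a)}\label{app:tts}

Fix a minimizer $x^*$, and take $k$ so large that $x^*$ lies in the range of the quantizer from then on. Let $U$, $\tilde U$ and $G$ be the matrices with rows $x^i_k-x^*$, $\E_kq^i_k-x^*$ and $g^i_k$. The vector $\E_kq^i_k$ is the projection of $x^i_k$ onto the range, so $\|\tilde U\|_F\le\|U\|_F$. Dropping the index $k$ from the step sizes,
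\begin{align*}
\|(1-\beta)U+\beta A\tilde U\|_F^2
&=(1-\beta)\|U\|_F^2+\beta\|A\tilde U\|_F^2-\beta(1-\beta)\|U-A\tilde U\|_F^2\\
&\overset{(a)}\le\|U\|_F^2-\beta(1-\sigma_2^2)\|W\tilde U\|_F^2-\tfrac\beta2\|U-A\tilde U\|_F^2\\
&\overset{(b)}\le\|U\|_F^2-\tfrac14(1-\sigma_2^2)\beta\|WU\|_F^2 .
\end{align*}
Here $(a)$ uses $\|A\tilde U\|_F^2\le\|\tilde U\|_F^2-(1-\sigma_2^2)\|W\tilde U\|_F^2$ and $\beta\le\frac12$. Step $(b)$ uses $\|WU\|_F\le\|U-A\tilde U\|_F+\|W\tilde U\|_F$.

Convexity and the bound on the subgradients give
\[
\langle G,U\rangle\ge n\big(f(\bar x_k)-f^*\big)-C\sqrt n\,\|WU\|_F,\qquad
|\langle G,U-A\tilde U\rangle|\le K\big(1+\|U\|_F^2\big).
\]
The rounding noise adds at most $nd\beta^2h_k^2$ to the conditional second moment. With $V_k=\|U\|_F^2$, Young's inequality yields
\[
\E_kV_{k+1}\le(1+K\alpha\beta)V_k-c\beta\|WU\|_F^2-2n\alpha\big(f(\bar x_k)-f^*\big)+K\Big(\frac{\alpha^2}\beta+\alpha\beta+\beta^2h_k^2\Big).
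\]
For large $k$ we have $\beta\ge\alpha$. Each of $\alpha^2/\beta$, $\alpha\beta$ and $\beta^2h_k^2$ is then at most $Kw_k\tau_{k+1}^{-4/3}$, which is summable. By Proposition~\ref{prop:tools}(ii), almost surely $V_k$ converges and
\[
\sum_k\alpha_k\Big(\sum_i\|x^i_k-\bar x_k\|^2+f(\bar x_k)-f^*\Big)<\infty .
\]
The convergence of $V_k$ holds simultaneously for a countable dense set of minimizers, and hence for all minimizers. The estimates are bounded and $\sum_k\alpha_k=\infty$, so along a subsequence they all converge to one minimizer. For that minimizer the limit of $V_k$ is zero. \qed

\end{document}
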